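# The Worst-Case Cost of Dropping Relay Prices in Overlay Multicast

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui, Xue and Nahrstedt maximize the utility of an overlay multicast tree using link prices and relay prices, which children pay to their parents. We determine exactly how much utility is lost, in the worst case, when relay prices are dropped. We fix the tree and the routes, and assume a common concave utility on a common rate range $[m,M]$. We allow every rule under which capacity information crosses an unpriced relay upstream only through shared links that can be saturated. The least worst-case loss per receiver equals the best constant in a finite Hardy-type inequality. The lower bound holds on tree-shaped physical networks. A distributed algorithm with time-averaged rates matches it, within any $\varepsilon>0$, on every network.

For logarithmic utility and no relay prices, the geometric mean rate falls by a worst-case factor of $D/e+O(\log D)$ at depth $D$ with unrestricted range, and of exactly $1+\ln(M/m)/e$ at unrestricted depth. For $\alpha$-fair utilities with unrestricted depth and range, the factor is exactly $\alpha/(\alpha-1)$ if $\alpha>1$. If $\alpha<1$, it is unbounded already at depth two.

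## I. Introduction

### A. Motivation

In overlay multicast, end hosts forward a stream to one another over unicast flows. Besides fitting the link capacities, the rates must obey a *data constraint*: no host forwards faster than it receives. Cui, Xue and Nahrstedt [1] attach a *relay price* to this constraint and obtain a distributed method for maximizing aggregate utility.

The relay price is what separates their method from unicast rate control [2], [3]. It tells a parent how much its descendants would gain from a faster stream. To justify it, Sec. III-D of [1] tries one alternative: solve the unicast problem, then lower each rate to that of its parent. On five flows, this reduces the utility from 4.852 to 4.682.

This comparison involves one alternative on one network. A better scheme might weight each flow by the size of its subtree, react to the rates upstream, or keep relay prices on only some hops. We ask how close to the optimum any such scheme can come.

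### B. Challenges

A lower bound must cover schemes that know the whole tree, all routes and all utilities, and that use this knowledge in arbitrary ways. The only thing hidden from a flow is capacity further downstream.

An upper bound must cope with circular dependence. A deep flow may share a bottleneck with a shallow one, so the rates cannot simply be settled one level at a time. The algorithm must nevertheless match a lower bound proved on networks that have no such cycles.

### C. Contributions

Let the tree have depth at most $D$, and drop the relay prices below every $h$-th level. Thus $h=1$ drops all of them, and $h\ge D$ drops none. Put $d=\lceil D/h\rceil$. We study *feed-forward* rules, defined in Sec. III, which have no upstream channel of their own across an unpriced relay. All flows have the same range $[m,M]$.

Our main result is that, for a common continuous, nondecreasing, concave utility $U$, the least worst-case utility loss per receiver is

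$$
\sup\ \sum_{j=1}^{r}p_j\left[U(z_j)-U\!\left(\frac{\sum_{i\ge j}p_iz_i}{\sum_{i\ge j}p_i}\right)\right].
$$

The supremum is over $r\le d$, probability vectors $p$ with $p_r>0$, and $z\in[m,M]^r$. Theorem 1 proves the lower bound, including for randomized rules. Theorem 2 proves the upper bound, and also allows different utilities and any pattern of priced relays.

Theorem 3 evaluates the loss for the $\alpha$-fair utilities. When the range is unrestricted, proportional fairness, the objective used in the experiments of [1], is a threshold. Relay prices are worth only a constant factor for $\alpha>1$, a factor linear in $d$ for $\alpha=1$, and an unbounded factor for $\alpha<1$ and $d\ge2$.

Sec. II gives the model, Sec. III the lower bound, and Sec. IV the algorithm. Sec. V computes the constants. Sec. VI reviews related work and Sec. VII concludes. The proofs are in the appendices.

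## II. Network Model

We use the model of [1]. A server feeds $F$ receivers through a tree of unicast flows $\mathcal F$, and we identify each receiver with the flow that enters it. We write $f\to f'$ if $f'$ is a child of $f$. Flows leaving the server have depth 1. The *path* of a receiver $v$ consists of $v$ and its ancestor flows.

There are $L$ physical links. Link $l$ has capacity $c_l$ and carries the set of flows $\mathcal F(l)$, and $A$ is the link–flow incidence matrix. Fix $0<m<M$. A rate vector $x\in[m,M]^{\mathcal F}$ is *feasible* if

$$
Ax\le c,\qquad x_{f'}\le x_f\ \text{ whenever } f\to f'. \tag{1}
$$

A capacity vector is *admissible* if a feasible vector exists, that is, if $c_l\ge m|\mathcal F(l)|$ for all $l$. A link is *slack* if $c_l\ge M|\mathcal F(l)|$, so that it can never be overloaded.

We make two assumptions.

- **A1.** Each receiver $v$ has a continuous, nondecreasing, concave utility $U_v$ on $[m,M]$.
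- **A2.** Each receiver $v$ has a continuous concave *benchmark* $V_v$ on $[m,M]$.

The *loss* of a feasible vector $x$ is

$$
\operatorname{loss}(x;c)=\frac1F\left[\max_{z\text{ feasible}}\sum_v V_v(z_v)-\sum_vU_v(x_v)\right]. \tag{2}
$$

With $V_v=U_v$, this is the gap per receiver to the optimum of [1]. The choice $V_v(z)=U_v(z/\rho)$ compares $x$ with the optimal rates divided by $\rho$.

## III. Limits of Allocation without Relay Prices

### A. Problem Formulation

Some parent–child pairs are designated as *priced*. They join the flows into connected sets called *segments*. The segments are *$h$-periodic* if a pair is unpriced exactly when the depth of the parent is a multiple of $h$. For $h=1$, every flow is its own segment.

A *topology* consists of the overlay tree, the routes and the segments. A *rule* for a topology maps each admissible $c$ to a feasible $x(c)$. It may depend arbitrarily on the topology and the utilities.

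A set $S$ of flows is *closed* under $c$ if:

1) it is a union of segments;
2) it contains the parent of each of its flows that has one;
3) every non-slack link carrying a flow of $S$ carries only flows of $S$.

**Definition 1:** A rule is *feed-forward* if $x(c)$ and $x(c')$ agree on $S$ whenever $S$ is closed under $c$, and $c$ and $c'$ agree on all links carrying a flow of $S$. A randomized feed-forward rule is a random choice of such a rule.

The definition permits unlimited communication from parent to child, within a segment, and among flows sharing a non-slack link. It excludes other upstream channels, such as reporting all capacities to the server.

### B. The Hardy Constant

A *profile* of length $r$ consists of rates $z_1,\dots,z_r\in[m,M]$ and a probability vector $(p_1,\dots,p_r)$ with $p_r>0$. Define

$$
s_j=\sum_{i\ge j}p_i,\qquad \theta_j=\frac{p_j}{s_j},\qquad \bar z_j=\frac1{s_j}\sum_{i\ge j}p_iz_i .
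$$

We call $\bar z_j$ the $j$-th *tail mean*. The *value* of the profile is

$$
H(p,z)=\sum_{j=1}^rp_j\,[V(z_j)-U(\bar z_j)]. \tag{3}
$$

Let $\Delta_d(U,V)$ be the supremum of $H$ over profiles of length at most $d$. It is finite and nondecreasing in $d$. Like Hardy's inequality [4], the bound $H\le\Delta_d$ compares a sequence with its running averages.

### C. Lower Bound

**Theorem 1:** Let all receivers have the same pair $(U,V)$ satisfying A1 and A2. For all integers $D,h\ge1$ and every $\varepsilon>0$, there is a topology of depth at most $D$, with $h$-periodic segments, on which every randomized feed-forward rule has expected loss at least

$$
\Delta_{\lceil D/h\rceil}(U,V)-\varepsilon
$$

for some admissible capacity vector. Its physical network is a tree, and every host has one access link.

Appendix A gives the construction. Many identical branches share a bottleneck. A random subset of them meets a further bottleneck, a random subset of those meets another, and so on. The optimum can reserve bandwidth for the branches that are able to use it. A feed-forward rule must divide each link without knowing which branches those are.

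### D. Example

The alternative tested in [1] is feed-forward for $h=1$, because the unicast optimum is unique and separates over closed sets. For $U=\ln$, it is as bad in the worst case as a feasible rule can be.

Let $k$ flows leave the server through a link of capacity $M+(k-1)m$. Give the first flow $N$ children, and make all other links slack. The unicast optimum divides the shared link equally, so after truncation every receiver has rate $m+(M-m)/k$. It is also feasible to give $M$ to the first flow and its children, and $m$ to the rest. As $N\to\infty$ and then $k\to\infty$, the ratio of the geometric mean rates tends to $M/m$.

## IV. A Matching Distributed Algorithm

We keep the link prices of [1]. In place of the missing relay prices, each segment computes *bids* on behalf of the receivers it serves. A bid depends on the receiver's utility and on rates in or above the segment. It uses no downstream measurement.

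### A. Bids

A *history* of length $j$ is a sequence $M\ge y_1\ge\dots\ge y_j\ge m$. We set $y_0=M$. In the algorithm, $y_i$ is the rate at which the stream leaves the $i$-th segment on a receiver's path.

**Lemma 1:** Let $(U,V)$ satisfy A1 and A2, and let $\delta>\Delta_d(U,V)$. There are continuous nonnegative functions $b_j(y_1,\dots,y_j)$ on histories, for $1\le j\le d$, such that $b_j=0$ whenever $y_j=y_{j-1}$, and

$$
V(z)-\delta-U(y_j)\le\sum_{i=1}^jb_i(y_1,\dots,y_i)\,(z-y_i)\qquad\text{for all }z\in[m,M]. \tag{4}
$$

Each $b_j$ is the least nonnegative number that makes (4) true. An explicit formula is given in (9).

Fix $\varepsilon>0$. Let $d_v$ be the number of segments that meet the path of $v$. Let $b^v_j$ be the functions of Lemma 1 for $(U_v,V_v)$, with $d=d_v$ and

$$
\delta_v=\Delta_{d_v}(U_v,V_v)+\varepsilon/3 .
$$

### B. Flow Rate Update

Given link prices $\mu\ge0$, let $\lambda_f=\sum_lA_{lf}\mu_l$. The segments choose their rates in order, starting from the server.

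For a receiver $v$ whose path meets a segment $G$, let $e(v,G)$ be the last flow of $G$ on that path. Suppose that $G$ is the $j$-th segment on these paths. Let $y_1,\dots,y_{j-1}$ be the rates of their last flows in the preceding segments. These numbers are the same for all such $v$. For $f\in G$, define

$$
W_f(u)=\sum_{v:\,e(v,G)=f}b^v_j\big(y_1,\dots,y_{j-1},\min\{u,y_{j-1}\}\big).
$$

The segment chooses rates in $[m,y_{j-1}]$ that obey its internal data constraints and maximize

$$
\Phi_G(x)=\sum_{f\in G}\left(\int_m^{x_f}W_f(u)\,du-\lambda_fx_f\right). \tag{5}
$$

Ties are broken lexicographically. When no relay is priced, (5) is a problem in one variable, solved by a single flow.

### C. Algorithm

Table I states the algorithm. It starts from $\mu(0)=0$ and runs for $t=0,\dots,T-1$ with step size $\gamma$.

| Step | Action |
|---|---|
| **Rate update** (segment $G$) | Receive the history from upstream and the prices of the links used. Maximize (5) to obtain $x_f(t)$ for $f\in G$. Pass the extended histories downstream. |
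| **Price update** (link $l$) | Set $\mu_l(t+1)=\big[\mu_l(t)+\gamma((Ax(t))_l-c_l)\big]^+$. |
| **Output** (after $T$ rounds) | Let $\tilde x=\frac1T\sum_tx(t)$ and $o_l=[(A\tilde x)_l-c_l]^+$. Let $O_f$ be the largest $o_l$ on a link used by $f$ or an ancestor of $f$. Output $x_f=\max\{m,\tilde x_f-O_f\}$. |

TABLE I. Feed-forward algorithm. Here $[a]^+=\max\{a,0\}$.

**Theorem 2:** Assume A1 and A2. For every topology and every $\varepsilon>0$, there are $\gamma$ and $T$, independent of the capacities, for which Table I defines a feed-forward rule. For every admissible $c$, its output satisfies

$$
\operatorname{loss}(x;c)\le\frac1F\sum_v\Delta_{d_v}(U_v,V_v)+\varepsilon .
$$

Appendix B proves Lemma 1 and Theorem 2. The guarantee concerns the averaged output; we do not claim that the iterates converge.

With $h$-periodic segments and depth at most $D$, every $d_v$ is at most $\lceil D/h\rceil$. The two theorems therefore meet.

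**Corollary 1:** For a common pair $(U,V)$ satisfying A1 and A2,

$$
\sup_{\text{topology}}\ \inf_{\text{feed-forward rule}}\ \sup_{c\text{ admissible}}\operatorname{loss}(x(c);c)=\Delta_{\lceil D/h\rceil}(U,V),
$$

where the topologies have depth at most $D$ and $h$-periodic segments.

For $h\ge D$ and $V=U$, the right side is $\Delta_1(U,U)=0$, in agreement with [1].

## V. Exact Constants for Fair Utilities

The $\alpha$-fair utility [5] is $U(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\ge0$, $\alpha\neq1$, and $U(x)=\ln x$ for $\alpha=1$. The *mean rate* of an allocation is $U^{-1}\big(\frac1F\sum_vU(x_v)\big)$. It is the geometric mean for $\alpha=1$ and the harmonic mean for $\alpha=2$.

Call a factor $\rho$ *achievable* if every topology in Corollary 1 has a deterministic feed-forward rule whose mean rate is always at least $1/\rho$ times the optimal mean rate. Let $\rho_\alpha(d,K)$ be the infimum of the achievable factors, where $d=\lceil D/h\rceil$ and $K=M/m$. Appendix C shows that it depends only on these parameters.

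**Theorem 3:** For a common $\alpha$-fair utility, the following hold.

1) For $\alpha=1$ and fixed $d$, $\ \sup_K\rho_1(d,K)=R_d$, where
$$
R_1=1,\qquad R_{d+1}=R_d\exp\!\left(\frac1{eR_d}\right).
$$
Moreover, $R_d=d/e+O(\log d)$.

2) For $\alpha=1$ and fixed $K$, $\ \sup_d\rho_1(d,K)=1+\dfrac{\ln K}{e}$.

3) For $\alpha>1$, $\ \sup_{d,K}\rho_\alpha(d,K)=\dfrac{\alpha}{\alpha-1}$.

4) For $0\le\alpha<1$, $\ \sup_K\rho_\alpha(2,K)=\infty$.

The first values are $R_2=e^{1/e}\approx1.445$, $R_3\approx1.864$ and $R_4\approx2.270$. Thus, when the range is unrestricted, dropping relay prices at a single level can cost a factor arbitrarily close to $e^{1/e}$.

The simulations of [1] use $U=\ln$ and $K=35$. Table II gives the worst-case factors for these parameters.

| Scheme | Worst-case factor |
|---|---|
| Optimum, with all relay prices [1] | $1$ |
| Best feed-forward rule, no relay prices | $1+(\ln35)/e\approx2.308$ |
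| Unicast allocation followed by truncation | $35$ |

TABLE II. Loss in geometric mean rate over all trees and networks, for $K=35$.

## VI. Related Work

Link pricing for unicast is due to Kelly, Maulloo and Tan [2] and to Low and Lapsley [3]. Kar, Sarkar and Tassiulas [6] extended it to multirate IP multicast. The closest work is [1], from which we take the model, the link price update and the question. Baccelli et al. [7] study the throughput of overlays that run TCP on each hop. We know of no earlier tight bound on the utility lost by rules without upstream feedback.

Giving a flow more bandwidth when it serves more receivers was studied by Legout, Nonnenmacher and Biersack [8]. Dividing the cost of a link among downstream receivers was studied by Herzog, Shenker and Estrin [9]. Our summed bids use both ideas, and make the weight of a flow depend on the rates upstream.

Several techniques come from online algorithms, with depth in the role of time. Nested random subsets appear in the lower bound of Karp, Vazirani and Vazirani [10]. Bidding just enough to be safe if nothing further happens is the threat-based principle of El-Yaniv et al. [11]. Devanur and Jain [12] obtain an optimal ratio for each concave function in online matching, and their pairing of algorithm and hard instance is the nearest precedent for Lemma 1.

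Online packing and covering with convex objectives [13] and online Nash welfare [14] are also related. In those problems the input arrives in sequence. Here there is no arrival order, and the links may couple different depths in cycles. Our analysis of time-averaged rates is the standard one for dual subgradient and drift methods [15], [16].

The inequality behind part 3 of Theorem 3 is a weighted form of Hardy's inequality with negative exponent, which goes back to Knopp [17]. We claim no novelty for it, and include a short proof for completeness.

## VII. Concluding Remarks

For a common concave utility and rate range, the worst-case cost of dropping relay prices is the constant $\Delta_d$. Hard instances already exist on physical trees, and arbitrary sharing of links makes the problem no worse. The algorithm needs static knowledge of the tree and of the downstream utilities, and we have not optimized its number of rounds. The best loss on an individual topology, and the case of receiver-specific rate ranges, remain open.

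## Appendix A: Proof of Theorem 1

Choose a profile of length $r\le\lceil D/h\rceil$ with value $H>\Delta_{\lceil D/h\rceil}(U,V)-\varepsilon/2$. By continuity, we may take all $p_j$ positive and rational. Choose an integer $k$ such that every $\theta_jk$ is an integer. Let $N$ be a large integer.

*Physical network.* For each word $w$ of length at most $r-1$ over $\{1,\dots,k\}$, create a router $R_w$. The *level* of $w$ is its length plus one. A *core link* $l_w$ joins $R_w$ to the router of the word obtained by deleting the last letter of $w$. For the empty word, $l_w$ leads to one extra router, to which the server is attached. Every host has its own access link, of a fixed slack capacity. This network is a tree, so routes are unique.

*Overlay.* Each word $a$ of length $r-1$ defines a *branch*. For $j=1,\dots,r-1$, attach $h$ new hosts to the router of the level-$j$ prefix of $a$. Join these $(r-1)h$ hosts in a chain, starting from the server and in order of level. The end of the chain, which is the server if $r=1$, feeds $N$ *terminal* hosts attached to $R_a$. The depth is $(r-1)h+1\le D$.

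Call a flow *tier $j$* if its receiver is attached to a router of level $j$. Each tier is a union of $h$-periodic segments. A core link $l_w$ of level $j<r$ carries exactly one tier-$j$ flow from each branch extending $w$. A core link of level $r$ carries the $N$ terminal flows of one branch.

*Capacities.* Declare the empty word *active*. For each active word of level $j<r$, independently choose a uniformly random set of $\theta_jk$ of its $k$ one-letter extensions. These, and all their extensions, are inactive. The other one-letter extensions are active. For $w$ of level $j$, set

$$
c_{l_w}=\begin{cases}\bar z_j\,|\mathcal F(l_w)|&\text{if $w$ is active},\\ M\,|\mathcal F(l_w)|&\text{otherwise.}\end{cases}
$$

Let $J(a)$ be the largest level at which the prefix of $a$ is active.

*A feasible allocation.* We have $1-\theta_j=s_{j+1}/s_j$ for $j<r$. Hence, among the branches extending an active word of level $j$, exactly the fraction $p_i/s_j$ has $J(a)=i$, for each $i\ge j$. Give every flow of branch $a$ the rate $z_{J(a)}$. The data constraints hold, each active core link is exactly full, and all other links are slack. So this allocation is feasible, and $c$ is admissible. The total benchmark of the terminal hosts is

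$$
Nk^{r-1}\sum_jp_jV(z_j). \tag{6}
$$

*The allocation of a rule.* Fix a deterministic feed-forward rule. The flows of tiers $1,\dots,j$ form a closed set, since each core link carries a single tier and all access links are slack. By Definition 1, their rates are determined by which words of levels $1,\dots,j$ are active.

For $j<r$, let $u_j(a)$ be the rate of the flow of branch $a$ that crosses a core link of level $j$. Let $u_r(a)$ be the average rate of its terminal flows. The capacity constraints on the active links of level $j$, together with A1 and Jensen's inequality, give

$$
\sum_{a:\,J(a)\ge j}U(u_j(a))\le s_jk^{r-1}U(\bar z_j). \tag{7}
$$

Condition on the active words of levels $1,\dots,j$. This fixes every $u_j(a)$, and each branch with $J(a)\ge j$ has $J(a)=j$ with conditional probability $\theta_j$. This includes $j=r$, where $\theta_r=1$. Therefore (7) gives

$$
\mathbb E\sum_{a:\,J(a)=j}U(u_j(a))\le p_jk^{r-1}U(\bar z_j).
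$$

The terminal hosts of branch $a$ have total utility at most $N\,U(u_{J(a)}(a))$. This follows from the data constraint if $J(a)<r$, and from concavity if $J(a)=r$. So the expected total utility of all terminal hosts is at most

$$
Nk^{r-1}\sum_jp_jU(\bar z_j). \tag{8}
$$

Each branch has $(r-1)h$ other receivers. Put $C=\max|U|+\max|V|$ on $[m,M]$. Subtracting (8) from (6), we obtain

$$
\mathbb E\operatorname{loss}\ge\frac{NH-(r-1)hC}{N+(r-1)h}.
$$

For large $N$, chosen independently of the rule, this is at least $H-\varepsilon/2$. Averaging extends the bound to randomized rules. One of the finitely many capacity vectors then gives expected loss at least $H-\varepsilon/2$. ■

## Appendix B: Proof of Theorem 2

We first construct the bids. The main point is that a failure of the construction would produce a profile of value at least $\delta$.

*Proof of Lemma 1:* Write $\Lambda_j(z)$ for the right side of (4), with $\Lambda_0=0$. Inequality (4) holds for $j=0$, because $V(z)-U(M)\le V(z)-U(z)\le\Delta_d<\delta$. We proceed by induction on $j$, with the additional claim:

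> $(*)$ If $b_j>0$, then (4) is an equality at some point $z_j>y_j$.

Suppose that $b_1,\dots,b_{j-1}$ have been constructed, where $j\le d$. For a history $y$ of length $j$, put

$$
g(y,z)=V(z)-\delta-U(y_j)-\Lambda_{j-1}(z).
$$

This function is jointly continuous, and concave in $z$.

*Step 1: $g(y,y_j)<0$.* Let $I=\{i<j:b_i>0\}\cup\{j\}$. For $i\in I\setminus\{j\}$, take $z_i$ from $(*)$. Within this step, set $z_j=y_j$.

If $i<i'$ are consecutive elements of $I$, then $y_{i'}\le y_i<z_i$. So there is $\theta_i\in[0,1)$ with

$$
y_i=\theta_iz_i+(1-\theta_i)y_{i'} .
$$

Set $\theta_j=1$ and $p_i=\theta_i\prod_{a\in I,\,a<i}(1-\theta_a)$. These weights sum to one, and $p_j>0$. Thus $(p_i,z_i)_{i\in I}$ is a profile of length at most $d$. By backward induction, its tail mean at $i$ is $y_i$. Consequently,

$$
\sum_{i\in I}p_i\Lambda_{\min\{i,j-1\}}(z_i)=\sum_{a\in I\setminus\{j\}}b_a\sum_{i\in I,\,i\ge a}p_i(z_i-y_a)=0 .
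$$

Combining this identity with $(*)$ and $\delta>\Delta_d$, we get

$$
0>\sum_{i\in I}p_i\,[V(z_i)-\delta-U(y_i)]=p_j\,g(y,y_j).
$$

*Step 2: definition of $b_j$.* If $z\le y_j$, then $y'=(y_1,\dots,y_{j-1},z)$ is also a history. Monotonicity of $U$ and Step 1 give $g(y,z)\le g(y',z)<0$.

Hence $z>y_j$ throughout the compact set $\{(y,z):g(y,z)\ge0\}$. Choose $\eta>0$ such that $z-y_j\ge\eta$ on this set, and define

$$
b_j(y)=\max_{z\in[m,M]}\frac{[g(y,z)]^+}{\max\{z-y_j,\eta\}} . \tag{9}
$$

This function is nonnegative and continuous. If $y_j=y_{j-1}$, then $g\le0$ by (4) for $j-1$, so $b_j=0$. If $b_j>0$, a maximizer $z_j$ in (9) satisfies $z_j\ge y_j+\eta$ and $g(y,z_j)=b_j(z_j-y_j)$. This proves $(*)$.

*Step 3: inequality (4).* We must show that $g(y,z)\le b_j(z-y_j)$. For $z\ge y_j$, this follows from (9) and the choice of $\eta$. For $z<y_j$ and $b_j=0$, it follows from Step 2. If $b_j>0$, the concave function $z\mapsto g(y,z)-b_j(z-y_j)$ is negative at $y_j$ and zero at $z_j>y_j$. It is therefore negative to the left of $y_j$. ■

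The sets of histories are compact. So all bids $b^v_j$ are bounded by a constant $\beta$ that does not depend on the capacities.

**Lemma 2:** The rates $x$ computed from prices $\mu\ge0$ obey all data constraints. Moreover:

1) for every feasible $z$,
$$
\sum_v[V_v(z_v)-\delta_v-U_v(x_v)]\le\mu\cdot(c-Ax);
$$

2) if $\lambda_f>F\beta$, then $x_f=m$.

*Proof:* The data constraints hold by construction. Fix a segment $G$. Let $P_G$ be the convex set of vectors in $[m,M]^G$ that obey its internal data constraints.

Each $W_f$ is continuous and vanishes on $[y_{j-1},M]$, and $\lambda_f\ge0$. So capping all rates at $y_{j-1}$ maps $P_G$ into itself and does not decrease $\Phi_G$. The chosen rates therefore maximize $\Phi_G$ over all of $P_G$. The first-order necessary condition, which does not require concavity, gives

$$
\sum_{f\in G}(W_f(x_f)-\lambda_f)(z_f-x_f)\le0\qquad\text{for all }z\in P_G. \tag{10}
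$$

For part 1, fix $v$, and let $e_1,\dots,e_{d_v}=v$ be the last flows of the segments on its path. Apply (4) to the history $y_i=x_{e_i}$. Since the bids are nonnegative and $z_v\le z_{e_i}$,

$$
V_v(z_v)-\delta_v-U_v(x_v)\le\sum_ib^v_i\,(z_{e_i}-x_{e_i}).
$$

Summed over $v$, the right side becomes $\sum_fW_f(x_f)(z_f-x_f)$. By (10), this is at most

$$
\sum_f\lambda_f(z_f-x_f)=\mu\cdot(Az-Ax)\le\mu\cdot(c-Ax).
$$

For part 2, let $G$ contain $f$. Obtain $z\in P_G$ from $x$ by lowering $f$ and its descendants in $G$ to $m$. No rate falls by more than $x_f-m$, and the bids in $G$ sum to at most $F\beta$. The left side of (10) is thus at least $(\lambda_f-F\beta)(x_f-m)$. This forces $x_f=m$. ■

We now prove **Theorem 2**.

*Proof: Utility of the average.* The price of a slack link stays at zero. On every other link, $|(Ax(t))_l-c_l|\le MF$. Therefore

$$
\|\mu(t+1)\|^2\le\|\mu(t)\|^2-2\gamma\,\mu(t)\cdot(c-Ax(t))+\gamma^2LM^2F^2 .
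$$

Summing over $t$ and using $\mu(0)=0$ gives

$$
\frac1T\sum_t\mu(t)\cdot(c-Ax(t))\le\frac{\gamma LM^2F^2}{2}.
$$

Choose $\gamma$ so that $\gamma LM^2F/2\le\varepsilon/3$. By part 1 of Lemma 2 and concavity of the utilities, every feasible $z$ satisfies

$$
\frac1F\sum_v[V_v(z_v)-U_v(\tilde x_v)]\le\frac1F\sum_v\Delta_{d_v}(U_v,V_v)+\frac{2\varepsilon}3 . \tag{11}
$$

*Size of the correction.* If $\mu_l(t)>F\beta$, then all flows on $l$ have rate $m$ by part 2 of Lemma 2. As $c$ is admissible, the price of $l$ does not rise in that round. In any round it rises by at most $\gamma MF$. Hence $\mu_l(t)\le F\beta+\gamma MF$ for all $t$. Since $\mu_l(T)\ge\gamma T((A\tilde x)_l-c_l)$,

$$
o_l\le\frac{F\beta+\gamma MF}{\gamma T}.
$$

Each output rate differs from $\tilde x_f$ by at most this amount. By uniform continuity, we can choose $T$, independently of $c$, so that each utility changes by at most $\varepsilon/3$. With (11), this gives the stated loss.

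*Feasibility.* The average $\tilde x$ obeys the data constraints, and $O_{f'}\ge O_f$ when $f\to f'$. So the output obeys them too, and it lies in $[m,M]^{\mathcal F}$. The correction raises no rate. On a link with $o_l>0$, either some flow is lowered by at least $o_l$, or all flows end at rate $m$. In both cases the capacity is respected.

*The rule is feed-forward.* Let $S$, $c$ and $c'$ be as in Definition 1. A link carrying a flow of $S$ is either slack, with price and overload zero in both runs, or carries only flows of $S$. The rates of a segment in $S$ depend only on the prices of such links and on the rates of its ancestors, which lie in $S$. By induction on $t$, and on depth within each round, these prices and rates agree in the two runs. Hence so do the outputs on $S$. ■

## Appendix C: Proof of Theorem 3

**Lemma 3:** If $\psi$ is nonnegative, convex and differentiable on $[m,M]$, then every profile satisfies

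$$
\sum_jp_j\,[\psi(\bar z_j)+\psi'(\bar z_j)(z_j-\bar z_j)]\ge0 .
$$

*Proof:* For $j<r$, we have $s_{j+1}(\bar z_{j+1}-\bar z_j)=-p_j(z_j-\bar z_j)$. Convexity gives

$$
s_{j+1}\psi(\bar z_{j+1})\ge s_{j+1}\psi(\bar z_j)-p_j\psi'(\bar z_j)(z_j-\bar z_j).
$$

So the $j$-th summand is at least $s_j\psi(\bar z_j)-s_{j+1}\psi(\bar z_{j+1})$. The last summand equals $s_r\psi(\bar z_r)$. The total is at least $\psi(\bar z_1)\ge0$. ■

**Lemma 4:** For the $\alpha$-fair utility,

$$
\rho_\alpha(d,K)=\sup\frac{U^{-1}\big(\sum_jp_jU(z_j)\big)}{U^{-1}\big(\sum_jp_jU(\bar z_j)\big)},
$$

where the supremum is over profiles of length at most $d$ with rates in $[1,K]$.

*Proof:* Mean rates are homogeneous, so we may take $m=1$. Put $V_\rho(z)=U(z/\rho)$. An allocation has at least $1/\rho$ times the optimal mean rate exactly when its loss against $V_\rho$ is nonpositive.

Let $\rho^*$ be the supremum in the statement. If $\rho<\rho^*$, then $\Delta_d(U,V_\rho)>0$, and Theorem 1 shows that $\rho$ is not achievable. Also $\Delta_d(U,V_{\rho^*})\le0$. If $\rho>\rho^*$, then $V_{\rho^*}-V_\rho$ has a positive minimum on $[1,K]$, so $\Delta_d(U,V_\rho)<0$. Theorem 2 with small $\varepsilon$ then shows that $\rho$ is achievable. ■

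We now prove the four parts of **Theorem 3**. When $K$ is unrestricted, scaling allows any positive rates in a profile. For $\alpha=1$, Lemma 4 says that $\ln\rho_1$ is the supremum of $H=\sum_jp_j\ln(z_j/\bar z_j)$.

*Proof of part 1:* We may assume that all $p_j$ are positive. Since $\bar z_j\ge\theta_jz_j$,

$$
H\le\sum_jp_j\ln(1/\theta_j).
$$

Taking $z_j=\eta^j$ and letting $\eta\to0$ approaches equality.

Let $E_r$ be the supremum of the right side over weights of length $r$. Then $E_1=0$, and separating the first weight gives

$$
E_{r+1}=\sup_{0<\theta<1}\big[\theta\ln(1/\theta)+(1-\theta)E_r\big]=E_r+e^{-1-E_r}.
$$

So $E_r$ increases with $r$, and $R_d=e^{E_d}$ satisfies the stated recurrence. Using $1+t\le e^t\le1+t+t^2$ on $[0,1]$,

$$
\frac1e\le R_{d+1}-R_d\le\frac1e+\frac1{e^2R_d}.
$$

The left inequality gives $R_d\ge d/e$. Summing the right one then gives $R_d\le d/e+O(\log d)$. ■

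*Proof of part 2:* Put $\tau=\ln K$ and $R=1+\tau/e$.

*Lower bound.* For $0<u\le e+\tau$, let

$$
z(u)=\min\{K,\max\{1,e^{u-1}\}\},\qquad y(u)=\frac1u\int_0^uz(w)\,dw .
$$

The ratio $z(u)/y(u)$ equals $1$ on $(0,1]$, equals $u$ on $[1,1+\tau]$, and equals $u/(u-\tau)$ on $[1+\tau,e+\tau]$.

Cut $[0,e+\tau]$ into $r$ equal intervals, numbered from the right. Let $p_j=1/r$, and let $z_j$ be the average of $z(u)$ on interval $j$. Then $\bar z_j$ is the value of $y$ at the right end of that interval. As $r\to\infty$,

$$
H\to\frac1{e+\tau}\int_0^{e+\tau}\ln\frac{z(u)}{y(u)}\,du=\frac1{e+\tau}\int_e^{e+\tau}\ln u\,du=\ln R .
$$

*Upper bound.* The map $\zeta\mapsto\zeta/(1+\ln\zeta)$ is an increasing bijection from $[1,K]$ to $[1,K/(1+\tau)]$. Call its inverse $\zeta(y)$, and define

$$
\pi(y)=\begin{cases}
1/\zeta(y), & 1\le y\le K/(1+\tau),\\[2pt]
\dfrac1K\left(1+\ln\dfrac{K/y-1}{\tau}\right), & K/(1+\tau)\le y\le K/R,\\[6pt]
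0, & K/R\le y\le K.
\end{cases}
$$

This function is continuous, nonnegative and nonincreasing. Hence $\psi(y)=\int_y^K\pi(w)\,dw$ satisfies the hypotheses of Lemma 3, with $\psi'=-\pi$. Consider the continuous function

$$
q(y)=\max_{1\le z\le K}\,[\ln(z/y)-\pi(y)(z-y)].
$$

We examine the interiors of the three intervals.

- On the first, the maximizer is $\zeta$. With $u=1+\ln\zeta$, we have $q=\ln u-1+1/u$ and $y=e^{u-1}/u$. So $dq/du=(u-1)/u^2$ and $dy/du=\zeta(u-1)/u^2$, which gives $q'=\pi$.
- On the second, $\pi\le1/K$, so the maximizer is $K$. Here $\pi'(y)=-1/(y(K-y))$, and therefore $q'=-1/y-\pi'(y)(K-y)+\pi=\pi$.
- On the third, $\psi=0$ and $q=\ln(K/y)\le\ln R$.

Thus $q+\psi$ is constant on $[1,K/R]$, where it equals $q(K/R)=\ln R$. It is at most $\ln R$ elsewhere. For all $y,z\in[1,K]$, we conclude that

$$
\ln(z/y)\le\ln R-[\psi(y)+\psi'(y)(z-y)].
$$

Substitute $(y,z)=(\bar z_j,z_j)$ and average with weights $p_j$. Lemma 3 gives $H\le\ln R$. ■

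*Proof of part 3:* Put $\rho=\alpha/(\alpha-1)$. Lemma 3 with $\psi(y)=y^{1-\alpha}$ gives

$$
\sum_jp_j\,\bar z_j^{-\alpha}\,(z_j/\rho-\bar z_j)\le0 .
$$

By concavity, $U(z_j/\rho)-U(\bar z_j)\le\bar z_j^{-\alpha}(z_j/\rho-\bar z_j)$. Hence the ratio in Lemma 4 is at most $\rho$.

For the converse, fix $t\in(0,1)$ and put $\kappa=(1-t^\rho)/(1-t)$. Take

$$
p_j=(1-t)t^{j-1},\quad z_j=\kappa\,t^{(j-1)/(\alpha-1)}\quad(j<r),\qquad p_r=t^{r-1},\quad z_r=t^{(r-1)/(\alpha-1)} .
$$

The tail sums telescope, giving $s_j=t^{j-1}$ and $\bar z_j=t^{(j-1)/(\alpha-1)}$. The ratio in Lemma 4 is

$$
\left(\frac{(r-1)(1-t)+1}{(r-1)(1-t)\kappa^{1-\alpha}+1}\right)^{1/(\alpha-1)} .
$$

It tends to $\kappa$ as $r\to\infty$, and $\kappa\to\rho$ as $t\to1$. ■

*Proof of part 4:* Take $p=(\theta,1-\theta)$ and $z=(1,\eta)$. As $\eta\to0$,

$$
\sum_jp_jz_j^{1-\alpha}\to\theta,\qquad\sum_jp_j\bar z_j^{1-\alpha}\to\theta^{2-\alpha}.
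$$

The ratio in Lemma 4 tends to $1/\theta$, which is arbitrarily large. ■
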